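\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\Xh}{\mathbf{X}_h}
\newcommand{\dv}{\nabla\cdot}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\tr}{\operatorname{tr}}

\title{Limits of multigrid block-preconditioners for Taylor--Hood
  magma/mantle dynamics on uniformly refined tetrahedral meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This article asks how far multigrid can reduce the dependence on the
  bulk viscosity parameter $\alpha$ in the block preconditioner of
  Rhebergen, Wells, Katz and Wathen. On a uniformly refined tetrahedral
  mesh, quadratic velocities obey a separate conservation law in each
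  of many parallel planes, and standard coarsening leaves too few
  unknowns to represent these laws. We deduce three bounds for large
  $\alpha = O(h^{-2})$. They concern cycles with full coarsening, local
  interpolation and a fixed number of sweeps over patches of bounded
  size, and they hold for every permeability. First, for Galerkin and
  for stable non-Galerkin cycles, the preconditioned system has a
  positive eigenvalue of size $O(\alpha^{-1})$. This holds for arbitrary
  coarse spaces on the standard mesh of a cube, and for periodic coarse
  spaces on any uniformly refined mesh, and the order is sharp. Second,
  for Galerkin V-cycles with arbitrary coarse spaces on any uniformly
  refined mesh, there is a positive eigenvalue of size
  $O(\alpha^{-3/4})$. Third, a Krylov method preconditioned by a V-cycle
  made of local matrices needs at least $c\,\alpha^{1/6}$ iterations for
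  some right-hand side.
\end{abstract}

\begin{keywords}
  Magma dynamics, Taylor--Hood elements, grad-div term, multigrid,
  preconditioners, lower bounds.
\end{keywords}

\begin{AMS}
  65F08, 65N55, 65N30, 76M10.
\end{AMS}

\section{Introduction}

Beneath ridges and volcanic arcs, magma rises through the pores of rock
that is itself slowly deforming. In the model of
McKenzie~\cite{McKenzie}, the rock resists changes of its pore volume
through a bulk viscosity, which can greatly exceed the shear viscosity
where little melt is present. Each time step of a simulation requires
the solution of a Stokes-like system with a grad-div term. The weight
$\alpha$ of this term grows in proportion to the ratio of the two
viscosities.

Rhebergen, Wells, Katz and Wathen~\cite{RWKW} discretised the system
with $P^2$--$P^1$ Taylor--Hood elements and proved eigenvalue bounds,
independent of the mesh size $h$, for a block diagonal preconditioner.
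With multigrid in the velocity block, however, their solver slowed as
$\alpha$ grew. Their largest three-dimensional problem took $41$, $120$
and $355$ iterations for $\alpha = 1$, $10$ and $100$, and they left the
treatment of large $\alpha$ open. A later three-field
formulation~\cite{RWWK} avoids the grad-div term by changing the
discrete problem. For the original discretisation, it is natural to ask
whether a better smoother or interpolation would remove the dependence
on~$\alpha$.

For several related problems it does. Patch smoothers give uniform
methods in $H(\mathrm{div})$~\cite{AFW}. The theories of
Sch\"oberl~\cite{Schoeberl} and of Lee, Wu, Xu and
Zikatanov~\cite{LWXZ} rest on splitting divergence-free fields into
local ones, and have led to robust solvers for Lagrange elements on
split meshes~\cite{FMSW}. Less is known in the negative direction. On a
fixed mesh, an additive method whose subspaces do not decompose the
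kernel has a condition number that grows linearly with the penalty
weight; see \cite[Theorem~5]{Bhatt}. That criterion must be checked for
each choice of subspaces, and its constant may depend on the mesh. On
Freudenthal meshes, the experiments of Farrell, Mitchell and
Scott~\cite{FMS} indicate that vertex patches are not robust below
degree five, and the divergence is now known to have a uniformly
bounded right inverse from degree four onwards~\cite{DMYZ,LL}. None of
these results excludes a robust method for quadratics with larger
patches or with coarse spaces adapted to~$\alpha$.

In this work we exclude such methods on uniformly refined tetrahedral
meshes, as long as they are local and coarsen at the usual rate. Local
means that patches and coarse basis functions extend over a bounded
number of cells of their own level. For this summary, suppose that the
number of smoothing steps is fixed, and that $\alpha$ is large but at
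most of order $h^{-2}$. Let $\lambda_+$ be the smallest positive
eigenvalue of the block-preconditioned system. We prove that
$\lambda_+ \le C/\alpha$ on the standard mesh of a cube with Dirichlet
conditions, however the coarse spaces are chosen. The same bound holds
on any uniformly refined mesh if the coarse spaces are periodic, as they
are in geometric multigrid. Both statements cover Galerkin cycles and
stable non-Galerkin cycles of any fixed cycle index. A standard
multilevel method for $\alpha = 0$, rescaled, already gives
$\lambda_+ \ge c/\alpha$. In these settings, therefore, no design of
smoother or interpolation improves the order.

For arbitrary coarse spaces on any uniformly refined mesh, we prove
$\lambda_+ \le C\alpha^{-3/4}$ for Galerkin V-cycles. The bound remains
a negative power of $\alpha$ for every cycle index that gives linear
cost. Small eigenvalues alone need not slow a Krylov method, so we also
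bound iteration counts directly. With a V-cycle made of local matrices,
symmetric or not, some right-hand side requires $c\,\alpha^{1/6}$
iterations. All of the bounds are independent of the permeability. We
are not aware of earlier lower bounds for this discretisation that allow
arbitrary local smoothers and coarse spaces.

The proofs start from an identity for the divergence on two adjacent
tetrahedra. It is related to the known constraints along singular edges
of Freudenthal meshes~\cite{Zhang,DMYZ}, but it sums to a conservation
law on an entire lattice plane. The velocity block thus behaves partly
like a stack of uncoupled two-dimensional problems. This resembles
strongly anisotropic diffusion, the classical case in which local
smoothing and full coarsening fail together~\cite{TOS}.

Section~\ref{s:fem} fixes the discrete problem and the meshes, and
Section~\ref{s:law} derives the conservation law. The multigrid methods
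are described in Section~\ref{s:mg}. Eigenvalues are bounded in
Section~\ref{s:eig} and iteration counts in Section~\ref{s:krylov}.
Section~\ref{s:conclusions} records what remains open.

\section{Magma dynamics and finite element formulation}
\label{s:fem}

Let $\Omega \subset \mathbb{R}^3$ be a bounded polyhedral domain. For a
given porosity $\phi$, the equations of~\cite{RWKW} for the matrix
velocity $\bu$ and the pressure $p$ are
\begin{align*}
  -\dv\beps(\bu) + \nabla p &= \nabla(\alpha\dv\bu) + \phi\be_3,\\
  \dv\bu &= \dv\bigl(k(\nabla p - \be_3)\bigr),
\end{align*}
where $\beps$ is the symmetric gradient. We take $\alpha \ge 1$
constant and let the permeability $k \ge 0$ be any bounded measurable
function. The velocity and the normal Darcy flux vanish on
$\partial\Omega$.

On a tetrahedral mesh, let $\Xh \subset H^1_0(\Omega)^3$ consist of the
continuous piecewise quadratic fields, and $M_h$ of the continuous
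piecewise linear functions with zero mean. We identify functions and
linear functionals with their coefficient vectors. The system matrix is
\[
  \mathcal{A} = \begin{bmatrix} A & B^T\\ B & -C_k\end{bmatrix},
\]
where $\langle B\bv,q\rangle = -(q,\dv\bv)$,
$\langle C_k p,q\rangle = (k\nabla p,\nabla q)$ and
\[
  \langle A\bu,\bv\rangle = a(\bu,\bv)
  = (\beps(\bu),\beps(\bv)) + \alpha(\dv\bu,\dv\bv).
\]
We write $\|\bv\|_a^2 = a(\bv,\bv)$, use $\|\cdot\|$ for the $L^2$ norm,
and use $|\cdot|$ for the Euclidean norm.

The preconditioner of~\cite{RWKW} is
$\mathcal{P} = \operatorname{diag}(P,T)$, with $P$ and $T$ symmetric
positive definite. We make no other assumption on $T$. Let $\lambda_+$
be the smallest positive eigenvalue of $\mathcal{P}^{-1}\mathcal{A}$,
and put
\[
  \delta_{AP} = \min_{\bv \ne 0}
  \frac{\langle A\bv,\bv\rangle}{\langle P\bv,\bv\rangle},
  \qquad
  \delta_* = \inf_{\bv \ne 0,\ B\bv = 0}
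  \frac{\langle A\bv,\bv\rangle}{\langle P\bv,\bv\rangle}.
\]
The first inequality below is part of \cite[Theorem~4.4]{RWKW}.

\begin{proposition}
  \label{p:lambda}
  For all $k$ and $T$, we have $\delta_{AP} \le \lambda_+ \le \delta_*$.
\end{proposition}
\begin{proof}
  If $\lambda > 0$ is an eigenvalue, eliminating the pressure gives
  \[
    A\bv + B^T(C_k + \lambda T)^{-1}B\bv = \lambda P\bv
  \]
  with $\bv \ne 0$, so $\lambda \ge \delta_{AP}$. The matrix
  $\mathcal{A}$ is congruent to
  $\operatorname{diag}(A, -BA^{-1}B^T - C_k)$. Hence exactly $\dim M_h$
  eigenvalues are non-positive. If $B\bv = 0$ and $\bv \ne 0$, the
  Rayleigh quotient of $(\mathcal{A},\mathcal{P})$ on
  $\operatorname{span}\{\bv\}\times M_h$ is at most
  $\langle A\bv,\bv\rangle/\langle P\bv,\bv\rangle$. The
  Courant--Fischer theorem gives the second inequality.
\end{proof}

The \emph{Freudenthal lattice} is the triangulation of $\mathbb{R}^3$
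cut out by the planes $x_i \in \mathbb{Z}$ and
$x_i - x_j \in \mathbb{Z}$, $i \ne j$. We assume that, in suitable
affine coordinates and for some integer $n$, the mesh has one of the
following properties.
\begin{itemize}
\item[(M1)] The box $[-n,n]^3$ lies in $\overline\Omega$, and there the
  mesh agrees with the lattice.
\item[(M2)] The prism $\{|x_1| \le n,\ 0 \le x_2 \le x_3 \le n\}$ lies in
  $\overline\Omega$, and there the mesh agrees with the lattice. Its
  faces $x_2 = 0$ and $x_2 = x_3$ lie in $\partial\Omega$.
\end{itemize}

By a \emph{uniformly refined mesh} we mean one obtained from a fixed
coarse mesh by repeated Freudenthal--Bey refinement~\cite{Bey}. Each
coarse cell then becomes an affine image of
$\{0 \le x_3 \le x_2 \le x_1 \le 2^L\}$ with the lattice triangulation,
where $L$ is the number of refinements. Thus (M1) holds with $n$
proportional to $h^{-1}$, for any domain and any coarse mesh.

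The \emph{standard mesh of the unit cube} is the lattice scaled by $h$,
where $1/h$ is an integer. It also satisfies (M2), with
$n = \lfloor 1/(4h)\rfloor$. Indeed, the map
\[
  x \mapsto \bigl(h\lfloor 1/(2h)\rfloor + h(x_1 - x_2),\
  1 - hx_2,\ h(x_3 - x_2)\bigr)
\]
takes the lattice planes to the mesh planes. It takes the prism into
the cube, and its two distinguished faces into faces of the cube.

From now on we work in the coordinates of (M1) or (M2), and measure
distances in their maximum norm. Let $H$ be the linear part of the map
to physical coordinates, and let $\kappa$ be its condition number. We
multiply velocities by $H^{-1}$, which preserves the divergence. We also
divide $\mathcal{A}$ and $\mathcal{P}$ by $|\det H|$, which preserves
eigenvalues and Krylov spaces. Then
\begin{equation}
  \label{e:energy}
  \alpha\|\dv\bv\|^2 \le \|\bv\|_a^2
  \le \kappa^2\|\nabla\bv\|^2 + \alpha\|\dv\bv\|^2 .
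\end{equation}
The results are expressed in terms of
\[
  \ba = \min(\alpha, n^2).
\]
Positive constants $c$, $C$ and $\alpha_0$ may depend on $\kappa$ and on
the parameters $K,\tau,\sigma,\gamma,\omega$ introduced below. They never
depend on $\alpha$, $n$, $k$ or $T$.

\section{A conservation law for quadratic velocities}
\label{s:law}

Let $e$ be a lattice edge parallel to the $x_1$- or $x_2$-axis, with
endpoints $y$ and $y'$. For a velocity $\bv$, put $\psi = v_1 - v_2$ and
\[
  F_e(\bv) = \psi\bigl(\tfrac12(y + y')\bigr)
  - \tfrac12\bigl(\psi(y) + \psi(y')\bigr).
\]
We regard $F_e$ as a flux across $e$, within the horizontal plane
containing $e$ and in the positive coordinate direction. The outflow
from a horizontal unit lattice square $\square$ is then
\[
  d_\square(\bv) = F_{\rm E}(\bv) - F_{\rm W}(\bv)
  + F_{\rm N}(\bv) - F_{\rm S}(\bv),
\]
where east and north are the directions of increasing $x_1$ and $x_2$.

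\begin{lemma}
  \label{l:law}
  Let $\Delta_+$ and $\Delta_-$ be the two lattice cells above $\square$
  that have a face in $\square$. Every continuous piecewise quadratic
  field satisfies
  \[
    |d_\square(\bv)| \le C\|\dv\bv\|_{L^2(\Delta_+\cup\Delta_-)} .
  \]
\end{lemma}
\begin{proof}
  We may take $\square = [0,1]^2\times\{0\}$ and
  \[
    \Delta_+ = \{1 \ge x_1 \ge x_2 \ge x_3 \ge 0\},\qquad
    \Delta_- = \{1 \ge x_2 \ge x_1 \ge x_3 \ge 0\}.
  \]
  The polynomial pieces $\bv_\pm$ agree on the plane $x_1 = x_2$. Hence
  $\bv_+ - \bv_- = (x_1 - x_2)\mathbf{r}$ for an affine field
  $\mathbf{r}$. With $\varphi = r_1 - r_2$,
  \[
    \psi_+ - \psi_- = (x_1 - x_2)\varphi,\qquad
    \dv(\bv_+ - \bv_-) = \varphi + (x_1 - x_2)\dv\mathbf{r}.
  \]
  The flux $F_e$ is $-1/8$ times the second derivative of $\psi$ along
  $e$. The south and east sides lie in $\Delta_+$, and the other two in
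  $\Delta_-$. Therefore
  \[
    F_{\rm E} - F_{\rm W} = -\tfrac18\partial_2^2(\psi_+ - \psi_-)
    = \tfrac14\partial_2\varphi,\qquad
    F_{\rm N} - F_{\rm S} = \tfrac18\partial_1^2(\psi_+ - \psi_-)
    = \tfrac14\partial_1\varphi .
  \]
  Adding these gives
  \[
    4\,d_\square(\bv)
    = \dv(\bv_+ - \bv_-)(1,1,0) - \dv(\bv_+ - \bv_-)(0,0,0).
  \]
  The claim follows from equivalence of norms on affine functions.
\end{proof}

For a union $\Sigma$ of unit lattice squares in $\mathbb{R}^2$ and an
integer $m$, define $\Phi_\Sigma\bv \in \mathbb{R}^m$ by
\[
  (\Phi_\Sigma\bv)_s
  = \sum_{\square \subset \Sigma\times\{s\}} d_\square(\bv),
  \qquad s = 1,\dots,m .
\]
We use this only when $\Sigma\times[0,m+1]$ lies in the box of (M1).
Interior fluxes cancel, so $\Phi_\Sigma\bv$ depends only on nodal values
on the wall $\partial\Sigma\times[1,m]$. Distinct squares use distinct
cells in Lemma~\ref{l:law}. Hence, if the support of $\bv$ meets at most
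$M$ squares of $\Sigma\times\{s\}$ for each $s$, the Cauchy--Schwarz
inequality and \eqref{e:energy} give
\begin{equation}
  \label{e:Phi}
  |\Phi_\Sigma\bv| \le C\sqrt{M/\alpha}\;\|\bv\|_a .
\end{equation}
We write $\Phi_\rho$ when $\Sigma = [-\rho,\rho]^2$ with $\rho$ an integer.
A set of diameter at most $d$ meets at most $d+1$ of the corresponding
walls. So, summing over any set of admissible $\rho$,
\begin{equation}
  \label{e:Philocal}
  \sum_\rho |\Phi_\rho\bv| \le Cd^2\alpha^{-1/2}\|\bv\|_a
  \quad\text{if } d \ge 1 \text{ and }
  \operatorname{diam}\operatorname{supp}\bv \le d .
\end{equation}

Next we construct fields in $\ker B$ that carry flux over a long
distance, in one plane only, and have small divergence.

\begin{lemma}
  \label{l:theta}
  There is a continuous piecewise quadratic field $\bth$ on the lattice,
  supported in $[-1,\infty)\times[-1,2]\times[-1,1]$, such that:
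  \begin{itemize}
  \item[\rm(a)] for $x_1 \ge 2$, the field is independent of $x_1$ and
    divergence free;
  \item[\rm(b)] $(q,\dv\bth) = 0$ for every continuous piecewise linear
    $q$;
  \item[\rm(c)] $F_e(\bth) = 1$ for $e = \{i\}\times[0,1]\times\{0\}$ with
    $i \ge 1$, and all other fluxes vanish.
  \end{itemize}
\end{lemma}
\begin{proof}
  Triangulate the $(x_2,x_3)$-plane by the lines
  $x_2, x_3, x_2 - x_3 \in \mathbb{Z}$. Let $g$ be the quadratic nodal
  basis function at $(\frac12,0)$ minus the one at $(\frac12,\frac12)$.
  It has zero integral and is supported in $[0,1]\times[-1,1]$. Each
  lattice cell projects into one of these triangles, so $g(x_2,x_3)$ is
  also piecewise quadratic on the lattice.

  Let $\chi(x_1) = \min(1,\max(0,x_1))$, and let $\bth_0$ be the quadratic
  nodal interpolant of $\chi g\,\be_1$. It vanishes for $x_1 \le 0$ and
  equals $g\,\be_1$ for $x_1 \ge 1$, so it satisfies (a). Its nodal
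  values give (c). Its divergence is supported in $[0,1]^2\times[-1,1]$
  and has integral $\int g = 0$. Writing $\lambda_y$ for the hat
  functions, the numbers $(\lambda_y,\dv\bth_0)$ therefore sum to zero,
  and vanish unless $y \in \{0,1\}^2\times\{-1,0,1\}$.

  We remove these moments with tangential edge bubbles, a standard
  device in the analysis of Taylor--Hood elements~\cite{BP}. For an edge
  $[y,y']$ and a continuous piecewise linear $q$,
  \[
    \bigl(q,\dv(\lambda_y\lambda_{y'}(y' - y))\bigr)
    = \bigl(q(y) - q(y')\bigr)\int\lambda_y\lambda_{y'} .
  \]
  The twelve vertices above are connected by the edges between them with
  directions $\be_3$, $\be_1 + \be_3$ and $\be_2 + \be_3$. Subtracting a
  suitable combination of the bubbles of these edges thus gives (b).
  These bubbles are supported in $[-1,2]^2\times[-1,1]$ and vanish on all
  horizontal lattice planes, so (a) and (c) are unaffected.
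\end{proof}

Let $w$ be a positive integer with
\begin{equation}
  \label{e:w}
  4w \le \sqrt{\ba}.
\end{equation}
Let $\eta$ be the odd function that rises linearly from $0$ to $1$ on
$[0,w]$, equals $1$ on $[w,2w]$, falls linearly to $0$ on $[2w,3w]$, and
vanishes beyond. For integers $l$ and $s$, put
\[
  \bz_{l,s}(x) = \sum_{i\in\mathbb{Z}}
  \bigl(\eta(i+1) - \eta(i)\bigr)\,\bth\bigl(x - (i,l,s)\bigr).
\]

\begin{lemma}
  \label{l:tubes}
  The field $\bz_{l,s}$ is supported in
  \[
    [-3w-1,3w+1]\times[l-1,l+2]\times[s-1,s+1].
  \]
  Its flux across $\{i\}\times[l,l+1]\times\{s\}$ is $\eta(i)$, and its
  other fluxes vanish. For those $(l,s)$ for which the displayed set
  lies in the box of {\rm(M1)} or the prism of {\rm(M2)}, we have
  $\bz_{l,s}\in\Xh$, $B\bz_{l,s} = 0$ and
  \begin{equation}
    \label{e:tubes}
    \Bigl\|\sum c_{l,s}\bz_{l,s}\Bigr\|_a^2
    \le C\,\frac{\alpha}{w}\sum c_{l,s}^2 .
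  \end{equation}
\end{lemma}
\begin{proof}
  The increments of $\eta$ sum to zero, so Lemma~\ref{l:theta}(a) gives
  the support. Parts (b) and (c) give $B\bz_{l,s} = 0$ and the fluxes.
  The increments have modulus at most $1/w$, and their moduli sum to
  $4$. Since $\nabla\bth$ is bounded and $\dv\bth$ has compact support,
  $|\nabla\bz_{l,s}| \le C$ and $|\dv\bz_{l,s}| \le C/w$. The supports
  have volume at most $Cw$ and bounded overlap. By \eqref{e:energy}, the
  left side of \eqref{e:tubes} is at most
  $C(w + \alpha/w)\sum c_{l,s}^2$, and $w \le \alpha/w$ by \eqref{e:w}.
\end{proof}

Under (M1), and for $m \le w$, define
$Z\beta = \sum_{s=1}^m\sum_{l=-w}^{w-1}\beta_s\bz_{l,s}$ for
$\beta\in\mathbb{R}^m$. Lemma~\ref{l:tubes} gives
\begin{equation}
  \label{e:Z}
  BZ = 0,\qquad \|Z\beta\|_a^2 \le C\alpha|\beta|^2,\qquad
  \Phi_\rho Z = 4wI \quad\text{for } w \le \rho \le 2w .
\end{equation}

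\section{Multigrid preconditioners}
\label{s:mg}

Consider spaces $\Xh = V_0 \supset V_1 \supset\dots\supset V_L$. In matrix
terms, $V_j$ is the range of the interpolation from level $j$ to the
finest level, and it may depend on $\alpha$. Each $V_j$ is the sum of a
finite family $\mathcal{W}_j$ of subspaces, called \emph{patches}. For a
point smoother, each patch is spanned by one basis function. The support
of a patch is the union of the supports of its members.

Fix an integer $\tau \ge 2$ and numbers $K \ge 2$ and $0 \le \sigma < 1$.
Level $j$ is assigned the length scale $\ell_j = \tau^j$. The first
hypothesis expresses locality and the rate of coarsening.
\begin{itemize}
\item[(H1)] The support of each $W\in\mathcal{W}_j$ has diameter at most
  $K\ell_j$. The patches in $\mathcal{W}_j$ whose supports meet any given
  cube of side $\ell_j$ have dimensions summing to at most
  $K\ell_j^{\sigma}$. The coarsest level satisfies $K\ell_L \ge n$.
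\end{itemize}
We call the case $\sigma = 0$ \emph{full coarsening}. It includes
geometric multigrid, with $\tau = 2$ and patches of any fixed size. It
also includes smoothed aggregation, when the aggregates have diameter
and spacing comparable to $\ell_j$ and carry boundedly many unknowns.
Positive $\sigma$ allows richer coarse spaces: for $\tau = 2$, the number
of unknowns may fall by any fixed factor greater than four per level.

Under (M1), we call the coarse spaces \emph{periodic} if the following
holds whenever $K\ell_j \le n$. If two cubes in $[-n,n]^3$ differ by a
translation in $\ell_j\mathbb{Z}^2\times\{0\}$, then so do the
restrictions of $V_j$ to them. This is the case when each level uses a
fixed local interpolation stencil inside a coarse cell, provided that
the box is placed well inside that cell.

For a linear map $\Psi$ from $\Xh$ to a Euclidean space, let
\[
  \|\Psi\|_W = \sup\{|\Psi\bv| : \bv\in W,\ \|\bv\|_a \le 1\}.
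\]
The second hypothesis says that a residual which is invisible on level
$J$ is treated only by the smoothers on finer levels.
\begin{itemize}
\item[(H2)] There are numbers $\nu_j \ge 0$ such that, for every
  $J \le L$ and every linear functional $f$ that vanishes on $V_J$,
  \[
    \langle P^{-1}f,f\rangle
    \le \sum_{j<J}\nu_j\sum_{W\in\mathcal{W}_j}\|f\|_W^2 .
  \]
\end{itemize}

We now verify (H2) for the usual cycles. Fix $0 < \omega < 2$. A
\emph{relaxation step} for the inner product $a$ is an $a$-self-adjoint
operator $R$ with $0 \le R \le \omega I$. For orthogonal projections, the
next lemma is essentially the union bound of Gao~\cite{Gao}.

\begin{lemma}
  \label{l:product}
  Let $E = (I - R_M)\cdots(I - R_1)$, where the $R_i$ are relaxation
  steps, and let $X = a(\bu - E\bu,\bu)$. Then
  \[
    X \le \frac{2}{2-\omega}\sum_i a(R_i\bu,\bu).
  \]
  Moreover, $\|\bu\|_a^2 - \|E\bu\|_a^2$ and $\|\bu - E\bu\|_a^2$ both lie
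  in $[0,2X]$.
\end{lemma}
\begin{proof}
  Put $\bu_0 = \bu$, $\bu_i = (I - R_i)\bu_{i-1}$ and
  $D = \sum_i a(R_i\bu_{i-1},\bu_{i-1})$. Since
  $2R_i - R_i^2 \ge (2-\omega)R_i$,
  \[
    0 \le (2-\omega)D \le \|\bu\|_a^2 - \|E\bu\|_a^2
    = 2X - \|\bu - E\bu\|_a^2 .
  \]
  This proves the last assertion. Also
  $X = \sum_i a(R_i\bu_{i-1},\bu)$, so the Cauchy--Schwarz inequality
  gives $X^2 \le D\sum_i a(R_i\bu,\bu)$. Now insert
  $D \le 2X/(2-\omega)$.
\end{proof}

Let $\Pi_W$ be the $a$-orthogonal projection onto $W$. In the language
of subspace correction~\cite{Xu}, a \emph{Galerkin cycle} has the form
\[
  P^{-1}A = I - (I - R_M)\cdots(I - R_1)
  \qquad\text{or}\qquad P^{-1}A = \sum_i R_i ,
\]
where each relaxation step belongs to a level $j$ and maps into $V_j$.

\begin{proposition}
  \label{p:galerkin}
  Suppose that, for each $j < L$, the steps of a Galerkin cycle on level
  $j$ sum to at most $m_j\sum_{W\in\mathcal{W}_j}\Pi_W$. Then {\rm(H2)}
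  holds with $\nu_j = 2m_j/(2-\omega)$.
\end{proposition}
\begin{proof}
  Let $f$ vanish on $V_J$ and put $\bu = A^{-1}f$. Then
  $\langle P^{-1}f,f\rangle = a(P^{-1}A\bu,\bu)$ and
  $a(\Pi_W\bu,\bu) = \|f\|_W^2$. Steps on levels $j \ge J$ have
  $a(R_i\bu,\bu) = 0$. The additive case is now immediate, and the
  multiplicative case follows from Lemma~\ref{l:product}.
\end{proof}

For point or patch Gauss--Seidel in any order, and for suitably damped
Jacobi, $m_j$ is the total number of sweeps on level $j$. A cycle with
index $\gamma$ therefore has
\begin{equation}
  \label{e:nu}
  \nu_j \le \nu\gamma^j ,
\end{equation}
where $\nu$ is proportional to the number of sweeps per visit. The
V-cycle has $\gamma = 1$ and the W-cycle has $\gamma = 2$.

Chebyshev smoothers, as used in~\cite{RWKW}, are also covered. Let $R'$
be the correction operator of a Jacobi or symmetric Gauss--Seidel sweep.
Then $0 \le R' \le 4\sum_W\Pi_W$, by Lemma~\ref{l:product} in the second
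case. Let $[0,\Lambda]$, with $\Lambda \ge 1$, contain its spectrum. If
$\pi$ is a polynomial with $\pi(0) = 1$ and $1-\omega \le \pi \le 1$ on
this interval, Markov's inequality gives
$0 \le I - \pi(R') \le 2(\deg\pi)^2R'$.

Methods of the type in~\cite{Schoeberl} combine a modified interpolation
with coarse matrices that are not Galerkin. To include them, give $V_j$
an inner product $a_j$ with operator $A_j$, where $a_0 = a$. Functionals
are restricted to subspaces without change of notation. Let
$G_j: V_j' \to V_j$ be the symmetric operator of the cycle on level $j$,
so that $G_0 = P^{-1}$ and
\[
  I - G_jA_j = E_j^*(I - \widetilde G_{j+1}A_j)E_j,\qquad j < L .
\]
Here $E_j$ is a product as in Lemma~\ref{l:product} whose steps sum to at
most $m_0\sum_{W\in\mathcal{W}_j}\Pi_W$. Steps, projections and adjoints
are taken with respect to $a_j$. We call the cycle \emph{stable} if its
symmetric coarse solvers $\widetilde G_{j+1}$ and its inner products
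satisfy
\[
  0 \le \widetilde G_{j+1} \le \gamma G_{j+1},\qquad
  \widetilde G_{j+1} \le KA_{j+1}^{-1},\qquad
  a_j \le Ka_{j+1} \ \text{on } V_{j+1}.
\]
The last condition bounds the interpolation in energy. The first two
hold if $\widetilde G_{j+1}$ consists of $\gamma$ iterations of a
convergent cycle $G_{j+1}$, because
$0 \le 1 - (1-x)^\gamma \le \min(\gamma x,2)$ on $[0,2]$.

\begin{proposition}
  \label{p:nongalerkin}
  A stable cycle satisfies {\rm(H2)} with $\nu_j = Cm_0(2\gamma K)^j$.
\end{proposition}
\begin{proof}
  Let $\bu = A_j^{-1}f$ and $X = a_j(\bu - E_j\bu,\bu)$. Then
  \[
    \langle G_jf,f\rangle = \|\bu\|_{a_j}^2 - \|E_j\bu\|_{a_j}^2
    + \langle\widetilde G_{j+1}A_jE_j\bu,\,A_jE_j\bu\rangle .
  \]
  Write $A_jE_j\bu = f - A_j(\bu - E_j\bu)$. By stability, the last term
  is at most
  $2\gamma\langle G_{j+1}f,f\rangle + 2K^2\|\bu - E_j\bu\|_{a_j}^2$.
  Lemma~\ref{l:product}, and the bound $a \le K^ja_j$ on $V_j$, give
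  \[
    \langle G_jf,f\rangle - 2\gamma\langle G_{j+1}f,f\rangle
    \le (2 + 4K^2)X \le Cm_0K^j\sum_{W\in\mathcal{W}_j}\|f\|_W^2 .
  \]
  Iterate this up to level $J$, where $\langle G_Jf,f\rangle = 0$.
\end{proof}

Stable cycles thus satisfy \eqref{e:nu} as well, with a larger value
of~$\gamma$.

\section{Eigenvalue bounds}
\label{s:eig}

Each bound comes from a combination of fluxes that vanishes on a coarse
level, is small on every finer patch, and is large on the fields of
Lemma~\ref{l:tubes}. The following lemma converts such a combination
into a bound on $\delta_*$.

\begin{lemma}
  \label{l:test}
  Assume {\rm(H2)}. Let $\Psi:\Xh\to\mathbb{R}^m$ and
  $Z:\mathbb{R}^m\to\ker B$ be linear, with $\Psi V_J = \{0\}$ for some
  $J \le L$ and $\tr(\Psi Z) > 0$. Let $\bz_1,\dots,\bz_m$ be the images
  under $Z$ of the coordinate vectors. Then
  \[
    \delta_*\bigl(\tr(\Psi Z)\bigr)^2 \le
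    \Bigl(\sum_s\|\bz_s\|_a^2\Bigr)
    \sum_{j<J}\nu_j\sum_{W\in\mathcal{W}_j}(\dim W)\,\|\Psi\|_W^2 .
  \]
\end{lemma}
\begin{proof}
  Let $f_s$ be the components of $\Psi$. By the Cauchy--Schwarz
  inequality,
  \[
    \bigl(\tr(\Psi Z)\bigr)^2 = \Bigl(\sum_s f_s(\bz_s)\Bigr)^2
    \le \sum_s\langle P\bz_s,\bz_s\rangle\,
    \sum_s\langle P^{-1}f_s,f_s\rangle .
  \]
  We have $\delta_*\langle P\bz_s,\bz_s\rangle \le \|\bz_s\|_a^2$. Apply
  (H2) to each $f_s$. If $\{\bv_i\}$ is an $a$-orthonormal basis of $W$,
  then $\sum_s\|f_s\|_W^2 = \sum_i|\Psi\bv_i|^2 \le (\dim W)\|\Psi\|_W^2$.
\end{proof}

\begin{theorem}
  \label{t:linear}
  Let $P$ satisfy {\rm(H1)}, {\rm(H2)} and \eqref{e:nu} for some
  $\gamma \ge 1$. Suppose that either
  \begin{itemize}
  \item[\rm(a)] the mesh satisfies {\rm(M2)}, or
  \item[\rm(b)] the mesh satisfies {\rm(M1)} and the coarse spaces are
    periodic.
  \end{itemize}
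  If $\ba \ge \alpha_0$, then for every $k$ and $T$,
  \[
    \delta_{AP} \le \lambda_+ \le \delta_* \le C\nu/\ba .
  \]
\end{theorem}
\begin{proof}
  By Proposition~\ref{p:lambda}, only the last inequality needs proof.
  Let $J$ be the least integer for which $\ell = \ell_J$ satisfies
  $K\ell^\sigma + 4 \le \ell$. It exists because $\sigma < 1$, and it
  depends only on $K$, $\tau$ and $\sigma$. Constants may therefore depend
  on $J$ and $\ell$, and $\nu_j \le C\nu$ for $j < J$. Let $w$ be the
  largest multiple of $\ell$ satisfying \eqref{e:w}. For large $\alpha_0$
  we have $w \ge \sqrt{\ba}/8$ and $w \ge K\ell + 1$. In particular,
  $J \le L$ by (H1).

  (a) The prism meets the plane $x_3 = s$ in the strip
  $0 \le x_2 \le s$. Let $m = \ell - 3$, and define
  $\Theta_i:\Xh\to\mathbb{R}^m$ by
  \[
    (\Theta_i\bv)_s = \sum_{l=0}^{s-1}
    F_{\{i\}\times[l,l+1]\times\{s\}}(\bv),\qquad s = 4,\dots,\ell .
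  \]
  This is the total flux along strip $s$ at $x_1 = i$. The sides of the
  strip lie in $\partial\Omega$, so no flux crosses them. Hence, for
  $i < i'$,
  \begin{equation}
    \label{e:strip}
    (\Theta_{i'}\bv - \Theta_i\bv)_s
    = \sum_{\square\subset[i,i']\times[0,s]\times\{s\}} d_\square(\bv).
  \end{equation}

  The map $\Theta_i$ depends only on values in one cube of side $\ell$.
  By (H1), $\dim\Theta_iV_J \le K\ell^\sigma < m$. The orthogonal
  projection $Y_i$ of $\mathbb{R}^m$ onto $(\Theta_iV_J)^\perp$ is
  therefore non-zero. Put
  \[
    \Psi = \sum_{i=w}^{2w-1}Y_i\Theta_i,\qquad
    Z'\beta = \sum_{s=4}^{\ell}\beta_s\bz_{1,s}.
  \]
  Then $\Psi V_J = \{0\}$. The fields $\bz_{1,s}$ are supported in the
  prism, since $s \ge 4$. Lemma~\ref{l:tubes} gives $BZ' = 0$ and
  $\Theta_iZ' = I$ for $w \le i < 2w$. Thus $\tr(\Psi Z') \ge w$, while
  $\sum_s\|\bz_{1,s}\|_a^2 \le C\alpha/w$.

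  Let $\bv$ belong to a patch on a level $j < J$. Its support has
  diameter at most $K\ell$, so $\Theta_i\bv \ne 0$ for at most
  $K\ell + 1$ of the indices $w \le i < 2w$. For such an $i$, the index
  $i' = i + \lfloor K\ell\rfloor + 1$ satisfies $i' \le n$ and
  $\Theta_{i'}\bv = 0$. By \eqref{e:strip}, Lemma~\ref{l:law} and
  \eqref{e:energy}, we obtain
  $|\Theta_i\bv| \le C\alpha^{-1/2}\|\bv\|_a$. Hence
  $\|\Psi\|_W^2 \le C/\alpha$. Only patches whose supports meet
  $[w,2w]\times[0,\ell]^2$ contribute, and on levels $j < J$ their
  dimensions sum to at most $Cw$. Lemma~\ref{l:test} now gives
  \[
    \delta_*w^2 \le C\,\frac{\alpha}{w}\,\nu\,\frac{w}{\alpha} = C\nu .
  \]

  (b) Take $m = \ell$. The map $\Phi_{[0,\ell]^2}$ depends only on values
  in $[0,\ell]^3$. By (H1), some unit vector $\beta\in\mathbb{R}^m$ is
  orthogonal to $\Phi_{[0,\ell]^2}V_J$. By periodicity, $\beta$ is also
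  orthogonal to $\Phi_\Sigma V_J$ for every translate
  $\Sigma\subset[-n,n]^2$ of $[0,\ell]^2$ by $\ell\mathbb{Z}^2$. Since
  $\Phi_\Sigma$ is additive in $\Sigma$, the map
  \[
    \Psi = \beta\beta^T
    \sum_{\rho\in\ell\mathbb{Z},\ w\le\rho<2w}\Phi_\rho
  \]
  vanishes on $V_J$. With $Z$ from \eqref{e:Z}, we have
  $\tr(\Psi Z) = 4w^2/\ell$ and $\sum_s\|\bz_s\|_a^2 \le C\alpha$. On
  levels $j < J$, estimate \eqref{e:Philocal} gives
  $\|\Psi\|_W^2 \le C/\alpha$. The patches on these levels whose supports
  meet $[-2w,2w]^2\times[0,\ell]$ have dimensions summing to at most
  $Cw^2$. Lemma~\ref{l:test} gives $\delta_*w^4 \le C\nu w^2$.

  In both cases $\delta_* \le C\nu/w^2 \le C\nu/\ba$.
\end{proof}

The proof involves only a fixed number $J$ of levels. The bound
therefore persists if level $J$ is solved exactly, although that level
may hold a fixed fraction of all unknowns. To keep $\lambda_+$ bounded
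below, the number of sweeps must grow at least like $\ba$, or the
Chebyshev degree at least like $\sqrt{\ba}$.

The order in Theorem~\ref{t:linear} is attained by a standard method.
Let $a^\circ$ and $A^\circ$ be the form and matrix for $\alpha = 0$. On a
uniformly refined mesh, let $P^\circ$ be their multilevel diagonal
scaling preconditioner,
\[
  (P^\circ)^{-1}f = \sum_{\bv}\frac{f(\bv)}{a^\circ(\bv,\bv)}\,\bv ,
\]
where $\bv$ runs over the quadratic nodal basis functions of all levels.
By Korn's inequality and the classical multilevel norm
equivalence~\cite{BPX,Oswald}, we have
$cP^\circ \le A^\circ \le CP^\circ$, with constants depending only on the
coarse mesh.

\begin{proposition}
  \label{p:sharp}
  On a uniformly refined mesh, $P = (1+\alpha)P^\circ$ is an additive
  Galerkin cycle with full coarsening, periodic coarse spaces and
  $m_j = 1$. It satisfies $\lambda_+ \ge \delta_{AP} \ge c/\alpha$ and
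  $A \le CP$, with constants depending only on the coarse mesh.
\end{proposition}
\begin{proof}
  Integration by parts gives $\|\dv\bv\| \le \|\beps(\bv)\|$ on
  $H^1_0(\Omega)^3$. Hence $a^\circ \le a \le (1+\alpha)a^\circ$, which
  gives both bounds. It also shows that the term of $P^{-1}A$ belonging
  to $\bv$ is $\Pi_{\operatorname{span}\{\bv\}}$ times a number in $(0,1]$.
  The spaces $V_j$ are the standard quadratic spaces.
\end{proof}

Thus $1/\alpha$ is the best possible order of $\lambda_+$ for large
$\alpha \le n^2$, both on the uniformly refined standard mesh of a cube
and for periodic coarse spaces on any uniformly refined mesh.

Part (a) uses an edge of the domain, and part (b) uses periodicity. We
now dispense with both. The idea is to compare the $w$ planes that cross
a wall of size $w$ with the number of coarse unknowns on that wall.

\begin{lemma}
  \label{l:bulk}
  Assume {\rm(M1)}, {\rm(H1)} and {\rm(H2)}. Let the integers $w$ and $J$
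  satisfy \eqref{e:w} and
  \begin{equation}
    \label{e:wJ}
    K\ell_J \le w \le \ell_J^{2-\sigma}/(80K).
  \end{equation}
  Then $\delta_* \le Cw^{-2}\sum_{j<J}\nu_j\ell_j^{1+\sigma}$.
\end{lemma}
\begin{proof}
  Since $K\ell_J \le n \le K\ell_L$, we have $J \le L$. Take $m = w$. For
  $w \le \rho < 2w$, the wall on which $\Phi_\rho$ depends is covered by
  at most
  \[
    4\lceil 4w/\ell_J\rceil\lceil w/\ell_J\rceil \le 40(w/\ell_J)^2
  \]
  cubes of side $\ell_J$. By (H1) and \eqref{e:wJ},
  $\dim\Phi_\rho V_J \le w/2$. Let $Y_\rho$ be the orthogonal projection
  of $\mathbb{R}^w$ onto $(\Phi_\rho V_J)^\perp$, and put
  \[
    \Psi = \sum_{\rho=w}^{2w-1}Y_\rho\Phi_\rho .
  \]
  Then $\Psi V_J = \{0\}$. With $Z$ from \eqref{e:Z},
  \[
    \tr(\Psi Z) = 4w\sum_\rho\tr Y_\rho \ge 2w^3,\qquad
    \sum_s\|\bz_s\|_a^2 \le C\alpha w .
  \]
  For $W\in\mathcal{W}_j$, estimate \eqref{e:Philocal} gives
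  $\|\Psi\|_W^2 \le C\ell_j^4/\alpha$. Only patches whose supports meet
  $[-2w,2w]^3$ contribute. On a level $j < J$, their dimensions sum to at
  most $C(w/\ell_j)^3\ell_j^\sigma$. By Lemma~\ref{l:test},
  \[
    \delta_*w^6 \le C\alpha w\cdot\frac{w^3}{\alpha}
    \sum_{j<J}\nu_j\ell_j^{1+\sigma},
  \]
  which is the claim.
\end{proof}

\begin{theorem}
  \label{t:bulk}
  Assume {\rm(M1)}, {\rm(H1)} and {\rm(H2)}, and let $\ba \ge \alpha_0$.
  The following hold for every $k$ and $T$.
  \begin{itemize}
  \item[\rm(a)] If \eqref{e:nu} holds with $\gamma \ge 1$, then
    \[
      \lambda_+ \le \delta_* \le C\nu\,\ba^{-\mu},\qquad
      \mu = \frac{3 - 3\sigma - \log_\tau\gamma}{4 - 2\sigma}.
    \]
  \item[\rm(b)] If $\sigma = 0$, then for arbitrary $\nu_j$,
    \[
      \sum_{j<L}\nu_j\ell_j^{-3} \ge c\,\lambda_+\log\ba .
    \]
  \end{itemize}
\end{theorem}
\begin{proof}
  (a) Let $w = \lfloor\sqrt{\ba}/4\rfloor$, and let $J$ be least with
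  $\ell_J^{2-\sigma} \ge 80Kw$. Then $\ell_J \le Cw^{1/(2-\sigma)}$. Since
  $\sigma < 1$, condition \eqref{e:wJ} holds for large $\alpha_0$. The sum
  in Lemma~\ref{l:bulk} is bounded by a geometric series, so
  \[
    \delta_* \le C\nu w^{-2}\ell_J^{1+\sigma+\log_\tau\gamma}
    \le C\nu w^{-2\mu}.
  \]

  (b) At least $c\log\ba$ indices $J$ satisfy
  $160K^2 \le \ell_J \le \ba^{1/4}$. For each of them,
  $w = \lfloor\ell_J^2/(80K)\rfloor$ satisfies \eqref{e:w} and
  \eqref{e:wJ}. Hence
  $\lambda_+ \le C\ell_J^{-4}\sum_{j<J}\nu_j\ell_j$. Sum over these $J$
  and use $\sum_{J>j}\ell_J^{-4} \le \ell_j^{-4}$.
\end{proof}

For Galerkin cycles with full coarsening and $\tau = 2$, the exponent
$\mu$ is $3/4$ for the V-cycle and $1/2$ for the W-cycle. It is positive
exactly when $\gamma < 8$, which is also the condition for the cycle to
have linear cost. Part (b) covers every other schedule of Jacobi or
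Gauss--Seidel sweeps. If level $j$ has of order $N\ell_j^{-3}$ unknowns,
where $N = \dim\Xh$, the sum in (b) is proportional to the smoothing work
per unknown. A Galerkin cycle of this kind with $\lambda_+$ bounded below
must therefore cost at least $cN\log\ba$.

\section{Iteration counts for Krylov methods}
\label{s:krylov}

We now bound iteration counts without reference to eigenvalues. The
preconditioner is any matrix $\mathcal{G}$ acting on the nodal velocity
and pressure unknowns. It replaces $\mathcal{P}^{-1}$, and it need not be
symmetric or block diagonal. We keep all nodal pressure unknowns. The
matrix $\mathcal{A}$ is then singular, but its null vectors have zero
velocity. A system with right-hand side $(f,0)$ is thus solvable, and its
velocity is unique.

Assume (M1), and let $D_\rho$ be the set of unknowns whose nodes lie in
$[-\rho,\rho]^3$. We say that a matrix has \emph{far-field rank} at most
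$r$ if, for all real $\rho \ge 1$ and $0 < d \le \rho$ with
$\rho + d \le n$, its submatrix with columns in $D_\rho$ and rows outside
$D_{\rho+d}$ has rank at most $r(\rho/d)^2$.

V-cycles have this property. Suppose that the unknowns on level $j$ have
positions in space, with at most $K$ in any cube of side $\ell_j$. On
level $0$ these positions are the nodes, and level $L$ has at most $K$
unknowns in all. A matrix has \emph{range} $d$ if it couples no unknowns
more than $d$ apart. A \emph{local V-cycle} is a matrix $G_0$ given by
\begin{equation}
  \label{e:vcycle}
  G_j = N_j + U_jG_{j+1}U_j',\qquad j < L,
\end{equation}
where $N_j$, $U_j$ and $U_j'$ have range $K\ell_j$. Their entries, and
those of $G_L$, are otherwise arbitrary.

A V-cycle with level matrices $A_j$, smoothers $S_j$ and $S_j'$,
interpolation $I_j$ and restriction $I_j'$ has the form \eqref{e:vcycle},
with
\[
  N_j = S_j + S_j' - S_j'A_jS_j,\quad
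  U_j = (I - S_j'A_j)I_j,\quad
  U_j' = I_j'(I - A_jS_j).
\]
It is local if all these matrices have range $O(\ell_j)$. This allows a
fixed number of Jacobi, Chebyshev, additive patch or multicolour
Gauss--Seidel steps. It does not allow sequential Gauss--Seidel sweeps.

\begin{lemma}
  \label{l:rank}
  The matrix $\mathcal{A}$, its blocks and every local V-cycle have
  far-field rank at most $C$. If two matrices have far-field ranks at
  most $r_1$ and $r_2$, their sum and product have far-field rank at most
  $9(r_1 + r_2)$.
\end{lemma}
\begin{proof}
  Inside the box, $\mathcal{A}$ has range $1$. The submatrix in question
  therefore vanishes for $d \ge 1$, and otherwise has at most $C\rho^2$
  non-zero columns. The claim for sums is clear. For a product, split
  the intermediate index according to whether it lies in $D_{\rho+d/2}$.
  The two parts have ranks at most $9r_1(\rho/d)^2$ and
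  $4r_2(\rho/d)^2$.

  For a local V-cycle, let $J$ be the first level with $\ell_J > \rho$, or
  $J = L$ if there is none. Expanding \eqref{e:vcycle} gives
  \[
    G_0 = \sum_{j<J}U_0\cdots U_{j-1}N_jU_{j-1}'\cdots U_0'
    + U_0\cdots U_{J-1}G_JU_{J-1}'\cdots U_0' .
  \]
  The products $U_0\cdots U_{j-1}$ and $U_{j-1}'\cdots U_0'$ have range
  $K\ell_j$. Term $j$ thus contributes nothing to the submatrix if
  $3K\ell_j \le d$. Otherwise its contribution factors through the
  level-$j$ unknowns within distance $2K\ell_j$ of the surface of
  $[-\rho,\rho]^3$. There are at most $C(\rho/\ell_j)^2$ of these, and the
  sum over such $j$ is at most $C(\rho/d)^2$. The contribution of the
  last term factors through the level-$J$ unknowns within distance
  $K\ell_J$ of $[-\rho,\rho]^3$. There are at most $C$ of them.
\end{proof}

Block diagonal and block triangular preconditioners assembled from a
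fixed number of local V-cycles therefore have bounded far-field rank. So
does a local V-cycle for the whole system.

From a zero initial guess, and in exact arithmetic, iterate $t$ of
preconditioned MINRES or GMRES with right-hand side $b$ lies in
\[
  \mathcal{K}_t = \operatorname{span}
  \{(\mathcal{G}\mathcal{A})^i\mathcal{G}b : 0 \le i < t\}.
\]
The proof below follows the growth of the supports of these vectors, as
in the lower bounds of Nemirovsky and Yudin~\cite{NY}. It also counts
the few long-range channels that coarse levels provide, in the spirit of
the bounds of Miller and Stout for pyramid computers~\cite{MS}.

\begin{theorem}
  \label{t:krylov}
  Assume {\rm(M1)}, and let $\mathcal{G}$ have far-field rank at most
  $r \ge 1$. There are constants $c_0, c_1 > 0$, depending only on
  $\kappa$, such that the following holds for every $k$. If
  \[
    1 \le t \le c_0\,\ba^{1/6}r^{-1/3},
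  \]
  then there is a right-hand side $b = (f,0)$, with exact velocity
  $\bu \ne 0$, for which
  \[
    \|\bu - \bv\|_a \ge c_1\|\bu\|_a
    \qquad\text{for all } (\bv,q)\in\mathcal{K}_t .
  \]
\end{theorem}
\begin{proof}
  Take $m = w = \lfloor\sqrt{\ba}/4\rfloor$. Let $\xi\in(0,\frac12]$ be a
  constant, to be fixed below in terms of $\kappa$. The constant $c_0$ is
  chosen after $\xi$. For small $c_0$, the hypothesis gives
  $w \ge rt^3/(8c_0^3)$, and in particular $\xi w \ge 1$.

  We first choose the right-hand side. For $\beta\in\mathbb{R}^w$, let
  $f(\bv) = \beta\cdot\Phi_w\bv$, so that $b = (f,0)$ is supported in
  $D_w$. Put $y_1 = \mathcal{G}b$ and
  $y_{i+1} = \mathcal{G}\mathcal{A}y_i$. These vectors depend linearly on
  $\beta$. Let $d = \xi w/t$ and $\rho_i = w + id$. Define
  $\mathcal{E}_0 = \mathbb{R}^w$ and
  \[
    \mathcal{E}_i = \{\beta\in\mathcal{E}_{i-1} :
    y_i \text{ is supported in } D_{\rho_i}\},\qquad 1 \le i \le t .
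  \]
  By Lemma~\ref{l:rank}, both $\mathcal{G}$ and $\mathcal{G}\mathcal{A}$
  have far-field rank at most $Cr$. For $\beta\in\mathcal{E}_{i-1}$, the
  vector $y_i$ is the image under one of them of a vector supported in
  $D_{\rho_{i-1}}$. Hence $\mathcal{E}_i$ has codimension at most
  $Cr(2w/d)^2$ in $\mathcal{E}_{i-1}$, and
  \[
    \dim\mathcal{E}_t \ge w - Crt^3/\xi^2 .
  \]
  This is positive if $c_0$ is small enough. Fix a unit vector
  $\beta\in\mathcal{E}_t$.

  Let $(\bv,q)\in\mathcal{K}_t$, and put $\Lambda = w/\sqrt\alpha$. The
  nodal values of $\bv$ vanish outside $D_{(1+\xi)w}$. Thus
  $\Phi_\rho\bv = 0$ for $\rho = \lfloor(1+\xi)w\rfloor + 1$, and
  $\rho \le (1+2\xi)w$. It follows that
  $\Phi_w\bv = -\Phi_\Sigma\bv$, where $\Sigma$ is the ring between
  $[-w,w]^2$ and $[-\rho,\rho]^2$. This ring has at most $C\xi w^2$
  squares. Applying \eqref{e:Phi} to the ring and to $[-w,w]^2$ gives
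  \begin{equation}
    \label{e:fbounds}
    |f(\bv)| \le C\sqrt\xi\,\Lambda\|\bv\|_a,\qquad
    |f(\bu - \bv)| \le C\Lambda\|\bu - \bv\|_a .
  \end{equation}

  The exact solution satisfies $A\bu + B^Tp = f$ and $B\bu = C_kp$.
  Testing the first equation with $Z\beta$, and using \eqref{e:Z}, gives
  \[
    4w = f(Z\beta) = a(\bu,Z\beta) \le C\sqrt\alpha\,\|\bu\|_a .
  \]
  So $\bu \ne 0$ and $\Lambda \le C\|\bu\|_a$. Testing with $\bu$ gives
  $f(\bu) = \|\bu\|_a^2 + \langle C_kp,p\rangle \ge \|\bu\|_a^2$. With
  \eqref{e:fbounds} and $\|\bv\|_a \le \|\bu\|_a + \|\bu - \bv\|_a$, we
  obtain
  \[
    \|\bu\|_a^2 \le f(\bu - \bv) + f(\bv)
    \le C_1\|\bu\|_a\bigl(\|\bu - \bv\|_a + \sqrt\xi\,\|\bu\|_a\bigr),
  \]
  where $C_1 \ge 1$ depends only on $\kappa$. The choice
  $\xi = 1/(2C_1)^2$ proves the theorem with $c_1 = 1/(2C_1)$.
\end{proof}

With local V-cycles, reducing the velocity error by a fixed factor
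therefore takes at least $c\,\ba^{1/6}$ iterations in the worst case.
Conversely, a worst-case iteration count that is bounded independently
of $\alpha$ and $h$ requires a preconditioner with far-field rank at
least $c\sqrt{\ba}$.

The same proof, with the pressure omitted, applies to the system
$A\bu = f$. For that system, conjugate gradients with the preconditioner
of Proposition~\ref{p:sharp} need $O(\alpha^{1/2})$ iterations. The best
exponent for local V-cycles thus lies between $1/6$ and $1/2$.

\section{Conclusions}
\label{s:conclusions}

On uniformly refined tetrahedral meshes, the block preconditioner
of~\cite{RWKW} cannot be made uniform in $\alpha$ and $h$ by the
multigrid methods considered here. Quadratic velocities carry one
conserved flux in each plane of a lattice family, and a fully coarsened
level has too few unknowns to represent them. On the standard mesh of a
cube, and for periodic coarse spaces in general, the best order of the
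smallest positive eigenvalue is exactly $1/\alpha$ for large
$\alpha = O(h^{-2})$. A uniform method has to leave our hypotheses. It
might coarsen more slowly, smooth over whole planes, or use a different
discretisation, such as the three-field one of~\cite{RWWK}.

We have not shown that the exponents $3/4$ in Theorem~\ref{t:bulk} and
$1/6$ in Theorem~\ref{t:krylov} are sharp. The iteration bound does not
cover W-cycles, and its right-hand side is a general load vector. The
results say nothing about two-dimensional problems, or about meshes that
contain no large piece of the Freudenthal lattice. Finally, the bounds
are asymptotic and their constants have not been optimised, so they do
not predict the counts reported in~\cite{RWKW} for $\alpha \le 1000$.

\end{document}
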